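\documentclass[12pt]{article}

\usepackage{amsmath, amssymb, amsthm, amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\dH}{d_{\rm Haus}}

\title{On lock--in without attraction: stochastic approximation and KAM tori}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\noindent \textbf{Abstract:} It is shown that stochastic approximation
can lock in even when its o.d.e.\ limit has no attractor. The o.d.e.\
is Hamiltonian and the iterates start at a random point of the union
of its KAM tori. With probability approaching one as the starting time
grows, they stay near their initial torus forever and converge to a
neighboring one. For tight iterates, the probability of converging to
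a KAM torus is the limit of the probability of lying on one. Square
summable step sizes do not suffice: lock-in holds for all smooth
Hamiltonians if and only if the step sizes are $p$-summable for some
$p<2$. For analytic tori with $m$ typical frequencies and step sizes
$n^{-1/2}(\log n)^{-\beta}$, the threshold is $\beta=m+1/2$.

\vspace{.3in}

\noindent \textbf{Key words:} stochastic approximation, lock--in
probability, tightness of iterates, Hamiltonian systems, KAM tori

\section{Introduction}

The stochastic approximation scheme of \cite{robbins} is usually
studied through the ordinary differential equation (o.d.e.) that it
tracks; see \cite{benaim}, \cite{borkar}. A basic fact of this theory
is lock-in: iterates found near an attractor at a late time converge
to it with high probability. This probability is estimated in
\cite{borkar0}, \cite{kamal}, \cite{thoppe}, and for Markov noise in
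\cite{karmakar}. Kamal \cite{kamal} also observed that lock-in turns
tightness of the iterates into almost sure convergence, and gave a
test for tightness.

That test only needs a Liapunov function which does not increase. It
therefore applies to a Hamiltonian o.d.e., with the energy as the
Liapunov function. The other half of the argument then breaks down,
because a volume preserving flow has no attractors. We ask whether the
iterates lock in all the same. Hamiltonian dynamics occur, for
instance, in learning in zero-sum games \cite{sato}. The chain
transitivity of limit sets \cite{benaim} says little about them, since
every point of a compact energy level is chain recurrent. Smooth
conserved quantities do converge along the iterates, and convergence
to a closed orbit is obtained in this way for a planar model in
\cite{posch}. With two or more degrees of freedom, however, there is
in general no such quantity besides the energy.

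Our first result is that the iterates do lock in, on the invariant
tori of Kolmogorov--Arnold--Moser (KAM) theory. These tori attract
nothing and can all be Liapunov unstable. It is classical that o.d.e.\
orbits stay near them for a very long but finite time \cite{perry},
\cite{morbidelli}. We turn this into a statement for all time by
changing the reference torus infinitely often. The failure
probabilities of these changes are summable because the recursion
nearly preserves volume. The closest earlier results that we know of
are \cite{canadell} and \cite{scarcella}, which construct
asymptotically quasi-periodic orbits under deterministic perturbations
that are integrable in time. The perturbations here are random, and
for step sizes $n^{-\alpha}$ with $\alpha\le2/3$ their size per unit of
o.d.e.\ time is not integrable. For Hamiltonian diffusions,
persistence of KAM tori in the sense of most probable paths is studied
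in \cite{zhang}.

Our second result carries the passage from tightness to convergence
over to this setting. It gives an exact formula for the probability of
converging to a torus in terms of the laws of the individual iterates.

The third concerns step sizes. For an attractor, the usual square
summability is enough for lock-in. For KAM tori it is not. We find the
necessary and sufficient condition in the smooth case and the critical
exponent in the analytic case. In our counterexample a conserved
quantity tunes the frequencies through resonances, a device used to
produce unstable tori in \cite{efk}, \cite{farre}. We let the energy
play this role, so that all the frequencies take part and the two
bounds meet.

Section 2 sets up the problem and section 3 constructs approximate
first integrals. The lock-in estimate occupies section 4, and tight
iterates are treated in section 5. Section 6 contains the
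counterexample, and section 7 an application to nearly integrable
systems.

\section{Preliminaries}

Let $m\geq2$. We study the $\mathbb R^{2m}$-valued iterates
\begin{equation}
x_{n+1}=x_n+a(n)[h(x_n)+M_{n+1}], \label{SA}
\end{equation}
whose o.d.e.\ limit is $\dot x=h(x)$, under the following assumptions.

\begin{itemize}
\item[\textbf{(A1)}] $h$ is the Hamiltonian vector field of a
$C^\infty$ function $H$ with bounded second derivatives. In
particular $h$ is Lipschitz and $\operatorname{div}h=0$.
\item[\textbf{(A2)}] The $a(n)$ are positive, $\sum_na(n)=\infty$,
$\sum_na(n)^2<\infty$, and $a(n)\le ca(i)$ whenever $n\geq i$.
\item[\textbf{(A3)}] $M_{n+1}=g(x_n,\xi_{n+1})$, where the $\xi_n$ are
i.i.d.\ and independent of the initial point. The measurable function
$g$ is $C^1$ in $x$, $\EE g(x,\xi_1)=0$ for all $x$, and
\[
Z_n:=\|g(0,\xi_n)\|+\sup_x\|D_xg(x,\xi_n)\|
\]
is square integrable.
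\end{itemize}

Assumption (A2) is that of \cite{kamal}. Assumption (A3) has more
structure than general martingale difference noise, but it needs no
tail bound and no nondegeneracy. Even $g=0$ is allowed. We write
$(\mathcal F_n)$ for the natural filtration and put
\[
t(n)=\sum_{i<n}a(i),\qquad b(n)=\sum_{i\geq n}a(i)^2,
\]
\[
\beta_1=\liminf_n\frac{\log(1/b(n))}{\log t(n)},\qquad
\beta_2=\liminf_n\frac{\log(1/b(n))}{\log\log t(n)} .
\]
By (A2),
\begin{equation}
a(n)t(n)\le c\,b(0). \label{at}
\end{equation}

Let $|\cdot|$ be the maximum norm and
$\mathbb T^m=(\mathbb R/2\pi\mathbb Z)^m$. A vector
$\omega\in\mathbb R^m$ has \emph{exponent} $\tau$ if, for some
$\gamma>0$, we have $|k\cdot\omega|\geq\gamma|k|^{-\tau}$ for all
nonzero $k\in\mathbb Z^m$. Almost every $\omega$ has every exponent
$\tau>m-1$, and we call such vectors \emph{typical}. A \emph{KAM
torus} of exponent $\tau$ is the image $T$ of a $C^\infty$ embedding
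$\varphi:\mathbb T^m\to\mathbb R^{2m}$ such that
$D\varphi\,\omega=h\circ\varphi$ for some $\omega$ of exponent $\tau$.
It is \emph{analytic} if $\varphi$ is real analytic and $H$ is real
analytic near $T$. Every orbit in $T$ is dense in $T$, so distinct KAM
tori are disjoint.

Let $\mathcal T$ be a class of KAM tori, $\mathcal K$ their union, and
$T(x)$ the torus through $x\in\mathcal K$. Fix any
$\kappa\in(0,1/2)$. The \emph{lock-in event} $\mathcal L(n_0)$ is that
$x_{n_0}\in\mathcal K$ and some $T_\infty\in\mathcal T$ satisfies
\[
\dH(T_\infty,T(x_{n_0}))\le b(n_0)^\kappa,\qquad
d(x_n,T_\infty)\le b(n)^\kappa\quad\forall n\geq n_0 ,
\]
where $\dH$ is the Hausdorff distance. We prove the following.

\begin{itemize}
\item If $x_{n_0}$ has a fixed absolutely continuous law on
$\mathcal K$, then $\PP[\mathcal L(n_0)]\to1$ as $n_0\to\infty$. This
holds for the class of all KAM tori if $\beta_1>0$, and for the
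analytic ones of exponent $\tau$ if $\beta_2>2(\tau+1)$.
\item Under the same conditions on the step sizes, tight iterates with
absolutely continuous laws converge to a torus of $\mathcal T$ with
probability $\lim_n\PP[x_n\in\mathcal K]$.
\item If $\beta_1=0$, the lock-in probability can tend to zero. If
$\beta_2<2m$, this can happen for analytic tori with typical
frequencies.
\end{itemize}

The open $r$-neighborhood of a set $A$ is $N_r(A)$, and $\vol$ is
Lebesgue measure. Probability spaces are taken to be complete. The
value of the constant $c$ can change from one occurrence to the next.

\section{A substitute for the Liapunov function}

Let $\Theta$ be a positive decreasing function on $(0,\infty)$ and let
$L\geq1$. We call a KAM torus $T$ \emph{$(\Theta,L)$-sticky} if it
lies in $\{\|x\|\le L\}$ and the following hold for each
$r\in(0,1/L]$.

\begin{itemize}
\item[(S1)] There is a $C^2$ map $F:N_r(T)\to\mathbb R^m$ with
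\[
d(x,T)/L\le\|F(x)\|\le L\,d(x,T),
\]
\[
\|DF\|\le L,\qquad\|D^2F\|\le L/r,\qquad\|DF\,h\|\le r^2/\Theta(r).
\]
\item[(S2)] Every orbit segment in $T$ of duration $\Theta(r)$ is
$r$-dense in $T$.
\end{itemize}

Increasing $L$ weakens this property. The next lemma is the classical
stickiness of \cite{perry}, \cite{morbidelli}. We prove it in the form
we need, by the method of truncated formal integrals (cf.\
\cite{giorgilli}).

\begin{lemma}\label{sticky}
Let $T$ be a KAM torus of exponent $\tau$. If $\Theta(r)=r^{-s}$ with
$s>m+\tau$, then $T$ is $(\Theta,L)$-sticky for some $L$. If $T$ is
analytic, the same is true for $\Theta(r)=\exp(r^{-\sigma})$ with
$0<\sigma<1/(\tau+1)$.
\end{lemma}

\begin{proof}
Since we may enlarge $L$, only small $r$ need be considered. Let
$\chi$ be a rescaled smooth bump on $\mathbb T^m$ with mean one,
supported in a given ball of radius $cr$. Then
$\sum_k|\hat\chi(k)||k|^\tau=O(r^{-m-\tau})$. Thus the average of
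$\chi$ along any segment $\theta+\omega t$, $0\le t\le\Theta(r)$, is
$1+O(r^{-m-\tau}/\Theta(r))>0$. The segment meets the ball, which
gives (S2).

The pullback of the symplectic form by $\varphi$ is invariant under a
minimal translation flow, so it is constant. Being exact, it vanishes.
By the Lagrangian neighborhood theorem \cite{weinstein} there are
symplectic coordinates $(\theta,y)$ near $T$ in which
$\varphi(\theta)=(\theta,0)$. They can be taken analytic if $T$ is,
since the homotopy construction of these coordinates preserves
analyticity. We have $|y|\asymp d(x,T)$, and the Taylor series of $H$
in $y$ is
\[
\text{const}+\omega\cdot y+H_2+H_3+\cdots,
\]
with $H_i$ homogeneous of degree $i$. Put
$X_0=\omega\cdot\partial_\theta$ and
$X_i=\partial_yH_{i+1}\cdot\partial_\theta-\partial_\theta
H_{i+1}\cdot\partial_y$. Define $F_1=y$, and for $j\geq2$ let $F_j$ be
the solution with zero $\theta$-mean of
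\[
X_0F_j=-R_j,\qquad R_j:=\sum_{l<j}X_{j-l}F_l .
\]
It is homogeneous of degree $j$ in $y$, and it exists provided that
$R_j$ has zero $\theta$-mean.

To check this proviso we use the Birkhoff normal form (see, e.g.,
\cite{efk}): there are smooth symplectic coordinates
$(\vartheta,Y)=(\theta+O(|y|),\,y+O(|y|^2))$ in which
$H=\bar H(Y)+O(|Y|^{j+1})$. The derivative of $G=F_1+\cdots+F_{j-1}$
along $h$ equals both $R_j(\vartheta,Y)$ and
$\nabla\bar H(Y)\cdot\partial_\vartheta G$, up to $O(|Y|^{j+1})$. The
latter has zero $\vartheta$-mean, and by homogeneity so does $R_j$.

Now $F=F_1+\cdots+F_q$ satisfies $F=y+O(|y|^2)$ and
$DF\,h=O(|y|^{q+1})$. A fixed $q>s+1$ gives (S1) in the smooth case.

In the analytic case use, componentwise, the algebra norms
\[
\Big\|\sum f_{k,\alpha}e^{ik\cdot\theta}y^\alpha\Big\|_\rho
=\sum|f_{k,\alpha}|e^{\rho|k|}.
\]
For suitable $\rho$ and $A$, the coefficients of $X_i$ have norm at
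most $A^i$ for all $i\geq1$. Let $\delta=\rho/4q$. At the price of
lowering the index of the norm by $\delta$, the operator
$\partial_\theta$ costs a factor $1/\delta$ and $X_0^{-1}$ a factor
$c\delta^{-\tau}$. On $F_l$ the operator $\partial_y$ costs a factor
$l\le q$. Hence $u_j:=\|F_j\|_{\rho-2j\delta}$ satisfies
\[
u_1=1,\qquad u_j\le cq^{\tau+1}\sum_{l<j}A^{j-l}u_l\quad(j\le q),
\]
with $c\geq1$. By induction $u_j\le B^{j-1}$, where
$B=2cAq^{\tau+1}$. So $|F-y|\le2B|y|^2$ for complex $|y|<1/2B$ and
$\theta$ in a fixed complex strip. On the domain of half this size,
Cauchy's estimates give $\|DF\|\le c$ and $\|D^2F\|\le cB$. Since
$DF\,h$ is bounded there and vanishes to order $q+1$ at $y=0$, the
Schwarz lemma gives $\|DF\,h\|\le c(4B|y|)^{q+1}$. Take
$q=\lceil r^{-\sigma}\rceil$. Then $Br\to0$ as $r\to0$, so on $N_r(T)$
this bound is at most $ce^{-2q}\le r^2\exp(-r^{-\sigma})$. This proves
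(S1).
\end{proof}

From now on $\Lambda:=8L^2$. Two sticky tori that are close at one
point are close everywhere.

\begin{lemma}\label{close}
Let $T,T'$ be $(\Theta,L)$-sticky and $r\le1/8L$. If some point of
$T'$ is within $r/\Lambda$ of $T$, then $\dH(T,T')\le2r$.
\end{lemma}

\begin{proof}
Follow the orbit of that point for time $\Theta(r)$. While it is in
$N_r(T)$, (S1) gives $\|F\|\le r/8L+r^2\le r/4L$, so it is within
$r/4$ of $T$. Hence it does not leave $N_r(T)$. By (S2) for $T'$ we
get $T'\subset N_{2r}(T)$. The hypothesis is symmetric in $T$ and
$T'$.
\end{proof}

\section{Lock-in probability}

\subsection{A step size assumption}

In this section and the next we assume:

\begin{itemize}
\item[\textbf{(A4)}] Either (a) $\mathcal T$ is the class of all KAM
tori and $\beta_1>0$, or (b) $\mathcal T$ is the class of analytic KAM
tori of a given exponent $\tau$ and $\beta_2>2(\tau+1)$.
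\end{itemize}

\begin{lemma}\label{lp}
Under (A2), $\beta_1>0$ if and only if $\sum_na(n)^p<\infty$ for some
$p<2$.
\end{lemma}

\begin{proof}
If the sum is finite, then (A2) and (\ref{at}) give
$b(n)\le ca(n)^{2-p}\le ct(n)^{p-2}$. Conversely, suppose that
$b(n)\le t(n)^{-\beta}$ for large $n$, with $\beta>0$. Summing over
those $n$ with $2^j\le t(n)<2^{j+1}$, H\"older's inequality gives
\[
\sum a(n)^{2-\eta}\le\Big(\sum a(n)^2\Big)^{1-\eta}
\Big(\sum a(n)\Big)^\eta\le c\,2^{-j\beta(1-\eta)+j\eta}.
\]
For small $\eta>0$ this is summable in $j$.
\end{proof}

So (a) covers the step sizes $n^{-\alpha}(\log n)^{-\beta}$ with
$\alpha>1/2$ considered in \cite{kamal}. For $\alpha=1/2$ and
$\beta>1/2$ we have $\beta_1=0$ and $\beta_2=2\beta-1$.

We shall use (A4) through the condition that, for some
$\kappa'\in(\kappa,1/2)$,
\begin{equation}
t(n+1)\le\Theta\big(2b(n)^{\kappa'}\big)\quad\text{for all large }n.
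\label{time}
\end{equation}
In case (a) this holds for $\Theta(r)=r^{-s}$ once
$s\kappa'\beta_1>1$. In case (b) it holds for
$\Theta(r)=\exp(r^{-\sigma})$ once $\sigma\kappa'\beta_2>1$, which can
be arranged with $\sigma<1/(\tau+1)$ and $\kappa'<1/2$.

Let $\mathcal C$ be a nonempty family of tori whose closure for $\dH$
lies in $\mathcal T$. Suppose that its members are all
$(\Theta,L)$-sticky for a single pair $(\Theta,L)$, with $\Theta$
satisfying (\ref{time}). We then call the closure $K$ of
$\bigcup\mathcal C$ a \emph{block}. It is compact, and it is the union
of the tori in the closure of $\mathcal C$.

\begin{lemma}\label{block}
The set $\mathcal K$ is universally measurable. If $\mu$ is a nonzero
finite Borel measure carried by $\mathcal K$ and $\eta>0$, there is a
block $K$ with $\mu(\mathcal K\setminus K)<\eta$.
\end{lemma}

\begin{proof}
We use the following consequence of Choquet's capacitability theorem
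(\cite{kechris}, \S30). If $f$ is a continuous map between Polish
spaces and $E$ is Borel, then $f(E)$ is universally measurable, and
$\mu(f(E))$ is the supremum of $\mu(f(C))$ over compact $C\subset E$.

Let $E$ consist of the $(\omega,\varphi,j,\theta)$ in
$\mathbb R^m\times C^\infty(\mathbb T^m,\mathbb R^{2m})\times\mathbb
N\times\mathbb T^m$ such that $(\omega,\varphi)$ defines a torus of
$\mathcal T$ and $\omega$ has exponent $j$. Each condition involved is
open, closed or $F_\sigma$, so $E$ is Borel. Take $f=\varphi(\theta)$.
We obtain a $\dH$-compact family $\mathcal C^*\subset\mathcal T$, with
a common exponent, whose union $K^*$ satisfies
$\mu(\mathcal K\setminus K^*)<\eta$. Choose $\Theta$ so that both
Lemma~\ref{sticky} and (\ref{time}) apply. For large $L$ the
$(\Theta,L)$-sticky members of $\mathcal C^*$ define a block, and
these blocks increase to $K^*$.
\end{proof}

\subsection{Bounding the error probability}

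We divide time into stages, and in each stage keep the iterates near
one torus. At the end of the stage we need a new torus of the block,
closer to the current iterate. This fails only if the iterate lies in
a certain shell around the block. We bound, in turn,
\begin{enumerate}
\item the probability that $x_n$ lies in a set of small volume,
\item the probability of leaving the torus during one stage,
\item the sum over all stages.
\end{enumerate}

\subsubsection{Bound for the law of $x_n$}

Only here is the special form of the noise in (A3) needed. Assumption
(A4) plays no part.

\begin{lemma}\label{volume}
Suppose $x_{n_*}$ has a density $\rho$, and let $D>0$. There is an
event $\mathcal G$ with
$\PP[\mathcal G^c]\le\PP[\rho(x_{n_*})>D]+cb(n_*)$ such that
\begin{equation}
\PP[\mathcal G,\ x_n\in A]\le2D\vol(A) \label{vol}
\end{equation}
for all $n\geq n_*$ and all measurable $A$.
\end{lemma}

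\begin{proof}
Write $x_{n+1}=\Phi_n(x_n)$ and
$Y_n=\operatorname{Lip}(h)+Z_{n+1}$. Let $\mathcal G$ be the event
that $\rho(x_{n_*})\le D$ and
\[
\sum_{n\geq n_*}a(n)^2Y_n^2\le\frac1{8m},\qquad
\inf_n\sum_{n_*\le i<n}a(i)\operatorname{div}g(x_i,\xi_{i+1})
\geq-\frac14 .
\]
Differentiating $\EE g(x,\xi_1)=0$ shows that the second sum is a
martingale, with variance at most $cb(n_*)$. The inequalities of
Markov and Doob give the bound on $\PP[\mathcal G^c]$.

The first displayed condition involves only the noise. It makes each
$\Phi_n$ the identity plus a $\frac12$-Lipschitz map, hence a
diffeomorphism. Since $|\log(1+z)-z|\le|z|^2$ for $|z|\le\frac12$ and
$\operatorname{div}h=0$,
\[
\log\det D\Phi_i(x_i)\geq
a(i)\operatorname{div}g(x_i,\xi_{i+1})-2m\,a(i)^2Y_i^2 .
\]
On $\mathcal G$, the Jacobian of
$\Phi_{n-1}\circ\cdots\circ\Phi_{n_*}$ at $x_{n_*}$ is therefore at
least $e^{-1/2}>1/2$. Fix the noise $(\xi_i)_{i>n_*}$. The values of
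$x_{n_*}$ for which $\mathcal G$ holds and $x_n\in A$ form a set of
volume at most $2\vol(A)$, and $\rho\le D$ on this set. Integrating
over the noise gives (\ref{vol}).
\end{proof}

\subsubsection{Bound for one stage}

\begin{lemma}\label{stage}
Let $T$ be $(\Theta,L)$-sticky, $r\le1/8L$, and
$0\le t(n')-t(n)\le\Theta(r)$. On the event $d(x_n,T)\le r/\Lambda$,
\[
\PP\big[d(x_i,T)<r/2\ \text{ for }n\le i\le n'\,\big|\,\mathcal F_n\big]
\geq1-cb(n)/r^2,
\]
where $c$ depends only on $L$, $h$ and the noise.
\end{lemma}

\begin{proof}
Let $\ell$ be the smaller of $n'$ and the first $i\geq n$ with
$d(x_i,T)\geq r/2$. We have $\|x_i\|\le L+1$ for $n\le i<\ell$. Take
$F$ from (S1). By the inequalities of Markov and Chebyshev, outside an
event of conditional probability at most $cb(n)/r^2$,
\[
\sum_{n\le i<\ell}\|x_{i+1}-x_i\|^2\le\frac{r^2}{\Lambda^2},\qquad
\Big\|\sum_{n\le i<\ell}a(i)DF(x_i)M_{i+1}\Big\|\le\frac r{8L}.
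\]
The segments $[x_i,x_{i+1}]$, $n\le i<\ell$, then lie in $N_r(T)$, and
Taylor's formula gives
\[
\|F(x_\ell)\|\le\frac{Lr}\Lambda+r^2+\frac r{8L}
+\frac L{2r}\cdot\frac{r^2}{\Lambda^2}<\frac r{2L}.
\]
Thus $d(x_\ell,T)<r/2$, and no exit has occurred up to time $n'$.
\end{proof}

\subsubsection{Bound for the sum over all stages}

\begin{lemma}\label{sum}
Let $K$ be a block, let $n_0$ be sufficiently large, and put
$r_0=b(n_0)^{\kappa'}$. If an event $\mathcal G$ satisfies (\ref{vol})
for all $n\geq n_0$, then
\[
\PP[\mathcal G,\ x_{n_0}\in K,\ \mathcal L(n_0)^c]\le
c\,b(n_0)^{1-2\kappa'}+cD\vol\big(N_{r_0}(K)\setminus K\big),
\]
with $c$ independent of $n_0$, $D$ and $\mathcal G$. For fixed $D$ the
right hand side tends to zero as $n_0\to\infty$.
\end{lemma}

\begin{proof}
Put
\[
r_j=2^{-j}r_0,\qquad n_j=\min\{n\geq n_0:b(n)^{\kappa'}\le r_j\}.
\]
For $n_j\le n<n_{j+1}$ we have $r_j<2b(n)^{\kappa'}$. If
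$n_{j+1}>n_j$, then (\ref{time}) with $n=n_{j+1}-1$ gives
$t(n_{j+1})\le\Theta(r_j)$.

Let $A_j$ be the event $d(x_{n_j},K)<r_j/\Lambda$. Fix a sequence in
$\mathcal C$ whose union is dense in $K$. On $A_j$, let $T_j$ be its
first member with $d(x_{n_j},T_j)<r_j/\Lambda$. Let $B_j\subset A_j$
be the event that $d(x_i,T_j)<r_j/2$ for $n_j\le i\le n_{j+1}$. By
Lemma~\ref{stage},
\[
\sum_j\PP[A_j\setminus B_j]\le c\sum_jr_j^{1/\kappa'-2}
\le c\,b(n_0)^{1-2\kappa'}.
\]
On $B_j\setminus A_{j+1}$, the point $x_{n_{j+1}}$ lies in the shell
\[
\{x:\ r_j/2\Lambda\le d(x,K)<r_j/2\}.
\]
These shells are contained in $N_{r_0}(K)\setminus K$, and no point
belongs to more than $1+\log_2\Lambda$ of them. Hence, by (\ref{vol}),
\[
\sum_j\PP[\mathcal G\cap(B_j\setminus A_{j+1})]\le
2D(1+\log_2\Lambda)\vol\big(N_{r_0}(K)\setminus K\big).
\]

Since $x_{n_0}\in K$ implies $A_0$, it remains to show that
$\mathcal L(n_0)$ holds when $x_{n_0}\in K$ and all the $B_j$ occur.
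Both $T_j$ and $T_{j+1}$ then come within $r_j/2$ of $x_{n_{j+1}}$, so
$\dH(T_j,T_{j+1})\le2\Lambda r_j$ by Lemma~\ref{close}. Thus $T_j$
converges to some $T_\infty\in\mathcal T$, with
$\dH(T_j,T_\infty)\le4\Lambda r_j$. For $n_j\le n<n_{j+1}$ and $n_0$
large,
\[
d(x_n,T_\infty)\le5\Lambda r_j\le10\Lambda b(n)^{\kappa'}\le b(n)^\kappa .
\]
The torus $T(x_{n_0})$ is a limit of members of $\mathcal C$. Applying
Lemma~\ref{close} to these gives $\dH(T(x_{n_0}),T_0)\le2r_0$, and so
$\dH(T(x_{n_0}),T_\infty)\le b(n_0)^\kappa$.

The last assertion of the lemma holds because $K$ is compact.
\end{proof}

These bounds add up to the main result.

\begin{theorem}\label{main}
Assume (A1)--(A4). Let $\mu$ be an absolutely continuous probability
measure carried by $\mathcal K$, and start (\ref{SA}) at time $n_0$
with law $\mu$. Then
\[
\PP[\mathcal L(n_0)]\to1\quad\text{as }n_0\to\infty .
\]
\end{theorem}

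\begin{proof}
Given $\eta>0$, choose a block $K$ with $\mu(K)>1-\eta$, and $D$ such
that the density of $\mu$ exceeds $D$ with $\mu$-probability less than
$\eta$. Lemma~\ref{volume} with $n_*=n_0$ and Lemma~\ref{sum} give
$\PP[\mathcal L(n_0)^c]\le2\eta+o(1)$.
\end{proof}

\section{Convergence for tight iterates}

We now start the iterates at time $0$. Let $\mathcal A$ be the event
that $d(x_n,T)\to0$ for some $T\in\mathcal T$. The first half of the
next proof adapts Theorem 1 of \cite{kamal}.

\begin{theorem}\label{tight}
Assume (A1)--(A4). Suppose that $\{x_n\}$ is tight and that $x_n$ has
a density for all large $n$. Then the indicator of
$\{x_n\in\mathcal K\}$ converges in probability to that of
$\mathcal A$. In particular,
\[
\PP[\mathcal A]=\lim_{n\to\infty}\PP[x_n\in\mathcal K].
\]
\end{theorem}

\begin{proof}
Fix $\eta>0$. Lemma~\ref{volume}, with $n_*$ and then $D$ large, gives
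an event $\mathcal G$ with $\PP[\mathcal G^c]<\eta$. Choose a ball $B$
with $\PP[x_n\notin B]<\eta$ for all $n$. By Lemma~\ref{block} there
is a block $K$ with $2D\vol((\mathcal K\cap B)\setminus K)<\eta$. (If
$\mathcal K\cap B$ is a null set, take $K$ empty.) Lemma~\ref{sum}
with $n_0=n$ gives
\[
\PP[x_n\in\mathcal K,\ \mathcal A^c]\le3\eta+
\PP[\mathcal G,\ x_n\in K,\ \mathcal L(n)^c]=3\eta+o(1).
\]

For the other direction we may suppose $\PP[\mathcal A]>0$. On
$\mathcal A$, let $z\in\mathcal K$ be the lexicographically smallest
limit point of $\{x_n\}$. Lemma~\ref{block}, applied to the law of
$z$, gives a block $K'$ with $\PP[\mathcal A,\ z\notin K']<\eta$. If
$z\in K'$ then $T(z)\subset K'$, and so $d(x_n,K')\to0$. Hence, for
each $r>0$,
\[
\limsup_n\PP[\mathcal A,\ x_n\notin\mathcal K]\le
2\eta+2D\vol\big(N_r(K')\setminus K'\big).
\]
Let $r\to0$ and then $\eta\to0$.
\end{proof}

\begin{corollary}
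Assume (A1), (A2), (A4), that $H\geq0$ and $\|x\|^2\le c(1+H(x))$, and
that the $M_n$ are i.i.d.\ standard Gaussian. Then, from any initial
point, $\PP[\mathcal A]=\lim_n\PP[x_n\in\mathcal K]$. This probability
is positive if and only if $\vol(\mathcal K)>0$.
\end{corollary}

\begin{proof}
The proof of Theorem 3 of \cite{kamal} shows that the iterates are
tight whenever there is a $V\geq0$ with bounded second derivatives,
$\nabla V\cdot h\le0$ and $\|x\|^2\le c(1+V(x))$. Take $V=H$ and apply
Theorem~\ref{tight}. If $\vol(\mathcal K)=0$ the limit is zero.
Otherwise Theorem~\ref{main} shows that, for large $n_0$,
$\PP[\mathcal A\,|\,x_{n_0}=x]>0$ on a set of positive volume. The
density of $x_{n_0}$ is positive everywhere.
\end{proof}

\section{Sharpness of the step size assumption}

In this section (A2) holds, (A4) is dropped, and $M_n=\xi_n$ is
standard Gaussian.

\subsection{The Hamiltonian}

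Introduce symplectic polar coordinates $(\theta,I)$ by writing the
$i$th conjugate pair of coordinates of $x$ as
$\sqrt{4+2I_i}\,(\sin\theta_i,\cos\theta_i)$. Let $U=\{\|I\|<1\}$.
Take $u,v\in\mathbb R^m$ with $1<\|u\|<2$ and $\|v\|<1/10$. Let
$w_0$ be a positive nonincreasing function on the positive integers
that decays faster than any power, and put $w=\epsilon w_0$. Near
$\bar U$ define
\[
H=\frac{u\cdot I+P(\theta)}{1+v\cdot I},\qquad
P(\theta)=\sum_{k\neq0}w(|k|)e^{ik\cdot\theta},
\]
where $\epsilon>0$ is so small that $|P|\le1/10$. Extend $H$ smoothly
so that it equals $\|x\|^2/2$ for large $x$. Then (A1) holds. On $U$
we have $|H|<3$, and the o.d.e.\ is
\begin{equation}
\dot\theta=\lambda\,\nu(H),\qquad\dot I=-\lambda\nabla P(\theta),
\label{model}
\end{equation}
where $\nu(E):=u-Ev$ and $\lambda:=(1+v\cdot I)^{-1}\in[1/2,2]$. Since
$u\cdot\partial_IH=\lambda\,u\cdot\nu(H)\geq1/3$, the gradient of $H$
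is bounded away from zero on $U$, and
\begin{equation}
\vol\{x\in U:H(x)\in A\}\le c\vol(A)\qquad(A\subset\mathbb R),
\label{push}
\end{equation}
uniformly in $\epsilon$.

By Fubini's theorem, for almost every $(u,v)$ the vector $v$ is
typical, and so is $\nu(E)$ for almost every $E$. We consider only
such $(u,v)$. For such an $E$, solve $\nu(E)\cdot\nabla\psi_E=P$. By
(\ref{model}), $I+\nabla\psi_E(\theta)$ is conserved on the level
$H=E$. The equation of this level is $\nu(E)\cdot I+P=E$, so it
contains each graph
\[
I=I_0-\nabla\psi_E(\theta),\qquad\nu(E)\cdot I_0=E,
\]
that lies in $U$. Such a graph is an invariant torus. If
$\nu(E)\cdot\nabla\phi=v\cdot\nabla\psi_E$, the change of angles
$\theta\mapsto\theta-\phi(\theta)\nu(E)/(1+v\cdot I_0)$ has Jacobian
$(1+v\cdot I)/(1+v\cdot I_0)>0$. It makes the flow on the torus
linear, with frequency $\nu(E)/(1+v\cdot I_0)$. So the graph is a KAM
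torus with typical frequencies, and it is analytic if $P$ is. Since
$\psi_E$ is proportional to $\epsilon$, (\ref{push}) shows that these
tori cover a fraction of $U$ which tends to one as $\epsilon\to0$.

\subsection{Escaping levels}

Call a level $E$ \emph{$S$-escaping} if for every $\theta$ there is an
$s\in[0,S]$ with
\[
\Big\|\int_0^s\nabla P(\theta+s'\nu(E))\,ds'\Big\|\geq3 .
\]
By (\ref{model}), every orbit on such a level leaves $U$ within time
$2S$.

\begin{lemma}\label{levels}
For almost every $(u,v)$ the following holds for all $w$ as above and
all rational $\eta\in(0,1)$. Let $\mathcal E_Q$ be the set of
$E\in[-3,3]$ at distance at least $Q^{-m+\eta}$ from all
$w(Q)^{-3}$-escaping levels. Then $\vol(\mathcal E_Q)\to0$ as
$Q\to\infty$ through powers of $2$.
\end{lemma}

\begin{proof}
By the pigeonhole principle, for each $|E|\le3$ there is a $k$ with
\begin{equation}
0<|k|\le Q,\qquad|k\cdot\nu(E)|\le cQ^{1-m}. \label{dirichlet}
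\end{equation}
Call $E$ \emph{poor} if some $k$ satisfies both (\ref{dirichlet}) and
$|k\cdot v|<Q^{1-\eta/2}$. The map $(u,v)\mapsto(\nu(E),v)$ preserves
volume. So the set of $(u,v)$ for which a given $E$ is poor has volume
at most
\[
c\sum_{0<|k|\le Q}\frac{Q^{1-m}}{|k|}
\Big(\frac{Q^{1-\eta/2}}{|k|}\Big)^{1/2}\le cQ^{-\eta/4}.
\]
This is summable over powers of $2$. Hence, for almost every $(u,v)$,
the measure of the set of poor levels tends to zero. We show that for
large $Q$ it contains $\mathcal E_Q$.

Suppose $E$ is not poor and take $k$ as in (\ref{dirichlet}). The set
\[
J=\{E':|k\cdot\nu(E')|\le w(Q)/4\}
\]
is an interval of length at least $cw(Q)/Q$, all of whose points are
within $cQ^{-m+\eta/2}$ of $E$. Since $|l\cdot v|\geq c|l|^{-m}$, the
$E'$ that violate
\begin{equation}
|l\cdot\nu(E')|\geq\gamma|l|^{-2m-1}\quad\forall l\neq0 \label{dio}
\end{equation}
have measure at most $c\gamma$. We can therefore find $E'\in J$
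satisfying (\ref{dio}) with $\gamma$ a small constant times $w(Q)/Q$.
With $\nu'=\nu(E')$,
\[
f(s):=\int_0^s\nabla P(\theta+s'\nu')\,ds'
=\sum_{l\neq0}f_l\,(e^{isl\cdot\nu'}-1),\qquad
f_l=\frac{l\,w(|l|)e^{il\cdot\theta}}{l\cdot\nu'} .
\]
Here $\|f_k\|\geq4$ and $\sum_l\|f_l\||l|^{2m+1}\le c/\gamma$. By
(\ref{dio}), the average of $f(s)e^{-isk\cdot\nu'}$ over $[0,S]$
differs from $f_k$ by at most
\[
\frac2{\gamma S}\sum_l\|f_l\|\big(|l-k|^{2m+1}+|k|^{2m+1}\big)
\le\frac{cQ^{2m+3}}{w(Q)^2S}.
\]
For $S=w(Q)^{-3}$ and large $Q$ this is less than $1$. Thus $E'$ is
$S$-escaping and $E\notin\mathcal E_Q$.
\end{proof}

\subsection{Exit of the iterates}

Fix $(u,v)$ as in Lemma~\ref{levels}. After time $n$ the noise still
moves the energy by about $\sqrt{b(n)}$. We want it to reach an
escaping level, and to move so slowly that the escape is completed.

\begin{lemma}\label{exit}
Suppose that for some rational $\eta\in(0,1)$, along a sequence of
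indices $n\to\infty$, there are powers $Q_n$ of $2$ with
\begin{equation}
w(Q_n)\geq a(n)^{1/24},\qquad Q_n^{-m+\eta}=o\big(\sqrt{b(n)}\big).
\label{match}
\end{equation}
Then, for any initial time and point, $x_n\notin U$ infinitely often,
almost surely.
\end{lemma}

\begin{proof}
Let $n$ be a large index of the sequence, and put $S=a(n)^{-1/8}$ and
$\delta=a(n)^{1/3}$. Condition on $x_n=x\in U$ with
$H(x)\notin\mathcal E_{Q_n}$. By (\ref{match}) there is an
$S$-escaping level $E^*$ with $|E^*-H(x)|=o(\sqrt{b(n)})$. We claim
that the iterates leave $U$ with probability bounded below, uniformly
in such $n$ and $x$.

\emph{Reaching the level.} Let
$W_i=\sum_{n\le l<i}a(l)\,e_l\cdot\xi_{l+1}$, where $e_l=\nabla H(x_l)$
if $x_l\in U$ and $e_l$ is a fixed unit vector otherwise. The limit
$W_\infty$ has mean zero and variance comparable to $b(n)$. Its fourth
moment is $O(b(n)^2)$ by Burkholder's inequality. By the H\"older and
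Paley--Zygmund inequalities there is a $c_1>0$ with
\[
\PP\big[\pm W_\infty\geq c_1\sqrt{b(n)}\big]\geq c_1
\]
for each sign. While the iterates remain in $U$, Taylor's formula and
$\nabla H\cdot h=0$ give
\[
|H(x_i)-H(x)-W_i|\le c\sum_{l\geq n}a(l)^2(1+\|\xi_{l+1}\|^2).
\]
The right hand side has mean $O(b(n))$, so it is at most $b(n)^{3/4}$
with probability $1-o(1)$. Further, by (A2),
\[
\PP\Big[\sup_{l\geq n}a(l)(1+\|\xi_{l+1}\|)>a(n)^{1/2}\Big]\le
\frac c{a(n)^2}\sum_{l\geq n}a(l)^4\le cb(n).
\]
Outside this event the energy changes by less than $\delta$ at each
step within $U$. Consequently, with probability at least $c_1-o(1)$,
either the iterates leave $U$, or there is a first $\ell\geq n$ with
$x_\ell\in U$ and $|H(x_\ell)-E^*|\le\delta$.

\emph{Escaping along the level.} Condition on $\mathcal F_\ell$, and
let $\ell'$ be the first index with $t(\ell')\geq t(\ell)+2S$. Then
$\sum_{\ell\le l<\ell'}a(l)^2\le ca(n)S$. Stop at $\ell'$ or on
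leaving $U$. Outside an event of probability
$O(a(n)S/\delta^2)=o(1)$, the sum of the $\|x_{l+1}-x_l\|^2$ is at
most $\delta^2$, and the martingales $\sum a(l)Df(x_l)\xi_{l+1}$ stay
below $\delta$ in norm for $f=H,\theta,I$. Suppose that this is so and
that the iterates stay in $U$ up to $\ell'$. Lift $\theta$
continuously and put $s_i=\sum_{\ell\le l<i}a(l)\lambda(x_l)$.
Taylor's formula and (\ref{model}) give successively, for
$\ell\le i\le\ell'$,
\begin{align*}
H(x_i)&=E^*+O(\delta),\\
\theta(x_i)&=\theta(x_\ell)+s_i\nu(E^*)+O(\delta S),\\
I(x_i)&=I(x_\ell)-\int_0^{s_i}\nabla P\big(\theta(x_\ell)+s\nu(E^*)\big)ds
+O(\delta S^2).
\end{align*}
Now $\delta S^2=a(n)^{1/12}$, the $s_i$ have mesh $O(a(n))$, and
$s_{\ell'}\geq S$. Since $E^*$ is $S$-escaping,
$\|I(x_i)-I(x_\ell)\|\geq3-o(1)$ for some $i$. This is impossible
inside $U$. The exit probability is thus at least $c_1/2$, as claimed.

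\emph{Conclusion.} Fix $n_0$ and let
$\mathcal S=\{x_i\in U\ \forall i\geq n_0\}$. For large $n$ in the
sequence,
\[
\PP[\mathcal S]\le
\PP\big[\mathcal S,\ \PP[\mathcal S|\mathcal F_n]\le1-c_1/2\big]
+\PP\big[x_n\in U,\ H(x_n)\in\mathcal E_{Q_n}\big].
\]
The first term tends to zero by L\'evy's zero--one law. The second
does so by Lemma~\ref{levels}, (\ref{push}) and Lemma~\ref{volume}.
Hence $\PP[\mathcal S]=0$.
\end{proof}

It remains to choose $w_0$.

\begin{theorem}\label{sharp}
Let $m\geq2$ and let the noise be standard Gaussian.
\begin{itemize}
\item[(a)] Suppose (A2) holds and $\sum_na(n)^p=\infty$ for all $p<2$.
There is an $H$ satisfying (A1) such that the KAM tori contained in
$U$ cover all but an arbitrarily small fraction of $U$, and yet, from
any initial time and point, $x_n\notin U$ infinitely often, almost
surely.
\item[(b)] There is a single $H$, for which these tori are analytic
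with typical frequencies, such that the same conclusion holds for all
step sizes satisfying (A2) and $\beta_2<2m$.
\end{itemize}
In both cases $\PP[\mathcal L(n_0)]\to0$ for every initial law carried
by these tori.
\end{theorem}

\begin{proof}
By (\ref{at}), the first condition in (\ref{match}) holds for large
$n$ if $w_0(Q_n)\geq t(n)^{-1/30}$.

(a) Let $Q_n$ be a power of $2$ in $[1/b(n),2/b(n)]$ and let
$\eta=1/2$. The second condition in (\ref{match}) holds. By
Lemma~\ref{lp} we have $\beta_1=0$. So there are indices $n_j$,
$j\geq1$, with $Q_{n_j}$ strictly increasing and
$t(n_j)\geq Q_{n_j}^{30j}$. Put $w_0(Q)=Q^{-j}$, where $j$ is the
least index with $Q\le Q_{n_j}$. This function is nonincreasing,
decays faster than any power, and satisfies
$w_0(Q_{n_j})\geq t(n_j)^{-1/30}$.

(b) Put $w_0(Q)=e^{-Q}$, so that $P$ is analytic. Let $Q_n$ be a power
of $2$ between $\frac1{60}\log t(n)$ and $\frac1{30}\log t(n)$. Choose
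$\beta$ and a rational $\eta\in(0,1)$ with
$\beta_2<\beta<2(m-\eta)$. Along a subsequence
$b(n)\geq(\log t(n))^{-\beta}$, and (\ref{match}) follows.

In both cases apply Lemma~\ref{exit}, with $\epsilon$ small. Finally,
if $T(x_{n_0})$ is at distance more than $2b(n_0)^\kappa$ from the
complement of $U$, then $\mathcal L(n_0)$ forces the iterates to stay
in $U$. This gives the last assertion.
\end{proof}

Theorems \ref{main} and \ref{sharp} show that, under (A2), lock-in
holds for all smooth Hamiltonians exactly when $\sum_na(n)^p<\infty$
for some $p<2$. For analytic tori with typical frequencies and
$a(n)=n^{-1/2}(\log n)^{-\beta}$, it holds for $\beta>m+1/2$ and can
fail for $1/2<\beta<m+1/2$.

\begin{remark}
By Lemma~\ref{levels} the escaping levels are dense. In these examples
a dense set of o.d.e.\ orbits thus leaves $U$, and every KAM torus in
$U$ is Liapunov unstable. Theorem~\ref{main} nevertheless applies to
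them when $a(n)=n^{-\alpha}$, $1/2<\alpha\le1$. We do not decide the
borderline case $\beta_2=2m$. Nor are the examples convex in $I$, and
convexity may lower the thresholds (cf.\ \cite{morbidelli}).
\end{remark}

\section{Application: sample complexity for nearly integrable systems}

Let $G$ be a closed ball. Suppose that on a region with action--angle
coordinates $(\theta,I)\in\mathbb T^m\times G$ we have
$H=H_0(I)+\epsilon H_1(\theta,I)$, where $H_0$ and $H_1$ are real
analytic on a neighborhood of the region and $\nabla H_0$ is a
diffeomorphism onto its image. The KAM theorem \cite{poschel} states
that, for small $\epsilon$, all but a fraction $O(\sqrt\epsilon)$ of
the region is covered by KAM tori, on each of which $I$ varies by
$O(\sqrt\epsilon)$. Apply Theorem~\ref{main} to the uniform law on
these tori. For $a(n)=n^{-\alpha}$ we have $b(n)\asymp n^{1-2\alpha}$,
and taking $\kappa$ close to $1/2$ yields the following.

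\begin{theorem}
In this setting assume (A1) and (A3). Let $a(n)=n^{-\alpha}$ with
$1/2<\alpha\le1$, let $0<\zeta<\alpha-1/2$, and let $x_{n_0}$ be
uniform on the region. There is a constant $c$ such that, for small
$\epsilon>0$ and all $n_0$ sufficiently large depending on $\epsilon$,
the following hold with probability at least $1-c\sqrt\epsilon$.
First,
\[
\|I(x_n)-I(x_{n_0})\|\le c\sqrt\epsilon\qquad\forall n\geq n_0 .
\]
Second, there is a KAM torus $T_\infty$ such that, for every
$\delta>0$,
\[
x_n\in N_\delta(T_\infty)\qquad\forall n>\max(n_0,\delta^{-1/\zeta}).
\]
\end{theorem}

\end{document}
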